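# Identification of non-stationary diffusion-based Matérn fields from four stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stationary covariances are usually estimated between monitoring stations and extended to the rest of the domain by smoothing. For separable space-time models some such assumption is unavoidable. We show that the non-separable diffusion-based Matérn fields behave differently. We consider their finite element form on a triangulated sphere or planar domain, with an unknown range parameter at every node and an unknown diffusion weight on every edge. If the mesh graph is 4-connected, noisy time series from four stations in two neighbouring triangles identify almost every such model, whatever the size of the mesh. All parameters, and hence the kriging weights at ungauged sites, can then be estimated at the parametric rate. On any triangulated sphere, three stations at nodes identify almost every model up to finitely many alternatives if and only if the nodes are pairwise adjacent, and two stations are too few. Earlier results needed of the order of $\sqrt n$ stations on a regular mesh with $n$ nodes, and a separable model cannot do with fewer. The proofs link the station covariances to Schnyder's decomposition of a planar graph into three trees.

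## 1. Introduction

### 1.1. Estimating covariances from monitoring networks

Many environmental datasets consist of long time series from a fixed set of stations, and are used to predict where nothing is measured. The kriging weights depend on covariances between gauged and ungauged sites, for which there are no empirical counterparts. Following Sampson and Guttorp (1992), non-stationary models deal with this by estimating the covariances between stations and smoothing them over space. In the stochastic partial differential equation (SPDE) approach of Lindgren et al. (2011), the smoothing is applied to the coefficients of the operator (see, e.g., Fuglstad et al., 2015).

In a separable model, $m$ stations provide $m(m+1)/2$ spatial covariances, and a longer record only gives better estimates of these numbers. In a non-separable model, each time lag may carry new spatial information. The goal of this paper is to determine how far this can compensate for a lack of stations.

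### 1.2. The diffusion-based family

Lindgren et al. (2024) introduced the diffusion-based extension of the Matérn fields (DEMF) as the time-stationary solutions to

$$
\Big(-\gamma_t^2\frac{\partial^2}{\partial t^2}+L^{\alpha_s}\Big)^{\alpha_t/2}u(\mathbf s,t)=\mathrm d\mathcal E_Q(\mathbf s,t),\qquad Q=\gamma_e^2L^{\alpha_e},
\tag{1}
$$

where the noise is white in time and has spatial precision $Q$. The model is separable when $\alpha_s=0$. The construction allows curved domains and non-stationary operators, and we take

$$
L=\gamma_s(\mathbf s)^2-\nabla\cdot H(\mathbf s)\nabla ,
$$

so that both the range and the anisotropy vary over space. In applications, $L$ is replaced by a sparse finite element matrix. That discretised model is the one we study.

Lindgren et al. (2024) asked which kinds of non-separability are worth having. In their analysis of global temperatures, stationary separable and non-separable models interpolated almost equally well. We find that, when the operator is unknown and non-stationary, non-separability decides whether the spatial covariance can be learned at all. On a sphere with $n$ nodes the discretised operator has $4n-6$ parameters. A separable model needs about $\sqrt{8n}$ stations or more to identify them, whereas a model with $\alpha_s>0$ needs four, under a mild condition on the mesh.

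### 1.3. Earlier identification results

The problem turns out to be that of recovering a sparse symmetric matrix from its eigenvalues and a few entries of each eigenvector. For a path graph, one end point suffices, by the classical theory of Jacobi matrices (Hochstadt, 1974).

For general graphs, Burgarth and Maruyama (2009) and van Waarde et al. (2018) proved identifiability when the observed nodes form a *zero forcing set*, from which the other nodes can be uncovered one at a time. Such a set is at least as large as the tree-width of the graph (Barioli et al., 2013), which is of order $\sqrt n$ for a regular two-dimensional mesh. Blåsten et al. (2023) also recover the graph itself, under a condition which they verify for lattice domains observed along the boundary. Uniqueness results on continuous domains similarly use a boundary, an open set or a pair of hypersurfaces (Belishev and Kurylev, 1992; Feizmohammadi and Krupchyk, 2025; Müller and Hohage, 2026). The graph results hold for all parameter values. By excluding a null set of parameters, we obtain a number of stations that does not depend on the mesh.

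Our arguments borrow from two other areas. From graph drawing, we use the tree decompositions of Schnyder (1989) and Felsner (2001). From rigidity theory, we use the tangent space argument of Connelly (2005), and the principle of Tanigawa (2015) that local uniqueness which survives the deletion of any node should give global uniqueness. Our theorems resemble those of Gluck (1975) and Jordán and Tanigawa (2019) on the rigidity of triangulated spheres, but they concern a different map and do not use those results.

### 1.4. Outline

Section 2 defines the model and describes what a station record determines. Section 3 contains the identification theorems and shows in what sense they are sharp. Estimation and two examples are treated in Section 4, and Section 5 discusses the limitations. The facts we need about planar graphs are stated in Appendix A, and the longer proofs are collected in Appendix B.

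## 2. The discretised model

### 2.1. Finite element representation

Consider a triangulation of the sphere, or of a planar polygonal domain that may have holes. We assume that any two triangles are linked by a chain of triangles with common edges. Let $G=(V,E)$ be the graph of the mesh, with $n\ge4$ nodes. Its faces are the triangles and, in the planar case, the holes and the exterior.

A graph is *$k$-connected* if it has more than $k$ nodes and cannot be disconnected by deleting fewer than $k$ of them. A triangulated sphere has $3n-6$ edges and is always 3-connected. For $n\geq5$ it is 4-connected exactly when every cycle of length three bounds a mesh triangle.

Let $\psi_v$, $v\in V$, be the piecewise linear basis functions, $C$ the known diagonal lumped mass matrix, and $e_v$ the coordinate vectors of $\mathbb R^V$. The operator $L$ is represented by

$$
K=\sum_{vw\in E}h_{vw}(e_v-e_w)(e_v-e_w)^\top+\operatorname{diag}(C_{vv}\gamma_v^2).
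$$

Let $\mathcal K$ be the set of these matrices with all $h_{vw}>0$ and $\gamma_v>0$. It is an open subset of

$$
\mathcal S(G)=\{A=A^\top: A_{vw}=0\text{ whenever }v\ne w\text{ and }vw\notin E\},
$$

which has dimension $n+|E|$.

Every $K\in\mathcal K$ arises from an operator $L$. To see this, divide each $h_{vw}$ into positive shares $h_{vw,T}$ among the adjacent triangles $T$. Then set $H=|T|^{-1}\sum h_{vw,T}\,d_{vw}d_{vw}^\top$ on $T$, where $d_{vw}$ is the edge vector. Positivity of $h_{vw}$ is the usual condition for a discrete maximum principle, and will only be used to fix signs.

Write $A=C^{-1/2}KC^{-1/2}$. The eigenmodes of $A$ evolve independently in the spatially discretised version of (1), as in the proof of Theorem 2 of Lindgren et al. (2024). The field $u(\mathbf s,t)=\sum_v\psi_v(\mathbf s)u_v(t)$ therefore has coefficients with covariance

$$
\operatorname{cov}\{\mathbf u(t),\mathbf u(0)\}=\omega\,C^{-1/2}F_t(A)C^{-1/2},\qquad
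F_t(\lambda)=\lambda^{-\alpha}R_{\alpha_t-1/2}\big(|t|\lambda^{\alpha_s/2}\big).
$$

Here $\omega>0$ is proportional to $\gamma_e^{-2}$, $\alpha=\alpha_e+\alpha_s(\alpha_t-1/2)$, and $R_\nu(r)\propto r^\nu K_\nu(r)$ is the Matérn correlation function. The orders are fixed, with $\alpha_t>1/2$ and $\alpha>0$. We have set $\gamma_t=1$, which for $\alpha_s>0$ only amounts to rescaling $K$ and $\omega$.

### 2.2. Station records

At stations $\mathbf s_1,\dots,\mathbf s_m$ we observe

$$
y_i(t)=u(\mathbf s_i,t)+\epsilon_i(t),\qquad t\in\mathbb Z,
$$

with independent $\mathrm N(0,\sigma_e^2)$ errors. The unknown parameter is $\theta=(K,\omega,\sigma_e^2)\in\mathcal K\times(0,\infty)^2$. Let $B_{iv}=\psi_v(\mathbf s_i)$ and $Z=BC^{-1/2}$. The law of the record is determined by the lagged covariances

$$
\Gamma_\theta(t)=\omega ZF_t(A)Z^\top+\sigma_e^2\,1_{\{t=0\}}I .
$$

We call $\theta$ *globally identifiable* if no other parameter gives the same law, and *finitely identifiable* if only finitely many do.

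**Proposition 1.** *Let $\alpha_s>0$. Two parameters give the same law if and only if they have the same $\omega$, the same $\sigma_e^2$, and the same matrices $ZA^kZ^\top$ for all $k\ge0$. If $A$ has simple eigenvalues and all $\Gamma_\theta(t)$ have zero derivative in some direction, then so do $\omega$, $\sigma_e^2$ and all $ZA^kZ^\top$.*

*Proof.* See Appendix B.1. ∎

We say that the network *covers* a set $S\subset V$ if $e_s^\top$ is in the row space of $B$ for every $s\in S$. Stations placed at nodes cover those nodes. Three non-collinear stations anywhere in one triangle cover its three nodes. A fourth station in a neighbouring triangle, off the common edge, covers one more. By Proposition 1, the record of a network that covers $S$ determines

$$
\Phi_S(A)=\big((A^k)_{SS}\big)_{k\ge0}.
$$

## 3. Identifiability

In the following, "almost every" refers to Lebesgue measure on $\mathcal K$, and the statements hold for all $\omega$ and $\sigma_e^2$. No restriction is placed on the alternative parameter values.

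**Theorem 1.** *Let $\alpha_s>0$.*

*(a) Suppose that $G$ is 3-connected and that the network covers three nodes of one face. Then, for almost every $K$, the parameter is finitely identifiable and $\theta\mapsto(\Gamma_\theta(t))_{t\ge0}$ has injective derivative. On the sphere, the same holds for any three pairwise adjacent nodes.*

*(b) Suppose that $G$ is 4-connected and that the network covers the four nodes of two triangles with a common edge. Then the parameter is globally identifiable for almost every $K$.*

*Proof.* The main steps are given in Sections 3.1 and 3.2, and are combined in Appendix B.4. ∎

On a planar domain, part (a) includes three stations at any nodes of the outer boundary. Table 1 summarises the results for the sphere, including the negative ones of Section 3.3.

**Table 1.** Identifiability on a triangulated sphere with $n$ nodes, for almost every $K$.

| Model | Network | Parameters giving the same law |
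|---|---|---|
| $\alpha_s=0$ | $m$ stations, $m(m+1)/2<4n-6$ | a continuum |
| $\alpha_s>0$ | two stations | a continuum |
| $\alpha_s>0$ | three nodes, not pairwise adjacent | a continuum |
| $\alpha_s>0$ | three pairwise adjacent nodes | finitely many |
| $\alpha_s>0$ | nodes of two neighbouring triangles, $G$ 4-connected | one |

### 3.1. A criterion based on shortest paths

The following definitions apply to any graph. A matrix in $\mathcal S(G)$ is *generic* if its $n+|E|$ free entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic.

The pair $(G,S)$ is *regular* if the derivative $\mathrm D\Phi_S(A)$ is injective on $\mathcal S(G)$ for some $A\in\mathcal S(G)$. The minors of the derivative are polynomials with integer coefficients, so it is then injective at every generic $A$. Regularity is preserved when $S$ is enlarged.

Since one matrix is enough to verify regularity, we may choose one with weak couplings. Each eigenvector is then concentrated at one node, and its value at a station is dominated by the product of the couplings along a single path. Each station thus observes the edges of a spanning tree.

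**Proposition 2.** *Let $G$ be connected. Suppose that the edges can be given positive integer lengths such that every node has a unique shortest path to each $s\in S$, and every edge lies on at least one of these paths. Then $(G,S)$ is regular.*

*Proof.* See Appendix B.2. ∎

A related covering problem, with all lengths equal to one, was studied by Foucaud et al. (2022). Here we are free to choose the lengths. On a sphere there is very little room, since three trees with $n-1$ edges each must cover $3n-6$ edges, and all three must consist of shortest paths for the same lengths. Schnyder's coordinates provide such lengths.

**Proposition 3.** *The pair $(G,S)$ is regular if $G$ is a 3-connected plane graph and $S$ consists of three nodes of one face. It is also regular if $G$ is a triangulated sphere and $S$ consists of three pairwise adjacent nodes.*

*Proof.* In the first case, take the given face as the outer one. Let $T_1,T_2,T_3$ and $r:V\to\mathbb Z^3$ be as in Theorem 3 of Appendix A, and define

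$$
\ell(vw)=\max_{c}|r_c(w)-r_c(v)| .
$$

The coordinates of $r(w)-r(v)$ sum to zero. For an edge of type (i), the positive coordinate is therefore strictly the largest in modulus. For an edge of type (ii), the two non-zero coordinates have equal modulus. In both cases $\ell(vw)>0$, and

$$
r_c(w)-r_c(v)\le\ell(vw),
$$

with equality exactly when the edge is directed from $v$ to $w$ in $T_c$. Summing along a path from $v$ to $s_c$ shows that its length is at least $r_c(s_c)-r_c(v)$, with equality only for the path in $T_c$. Since the trees cover all edges, Proposition 2 applies.

In the second case, suppose that the three nodes do not bound a mesh triangle. They then cut $G$ into two triangulations, each with at least four nodes and with $S$ as a face. Apply Theorem 3 to both, and multiply the two maps $r$ by positive integers so that they agree on $S$. The three common edges are of type (ii) on both sides, with the same directions. The trees and coordinates therefore combine to trees and coordinates for $G$, and the same argument applies. ∎

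The proof of Proposition 2 uses only the diagonal entries $(A^k)_{ss}$. For stations at nodes, the three autocovariance functions thus suffice for regularity.

### 3.2. From finite to global identifiability

Two matrices with the same $\Phi_S$ differ by a rotation that fixes the stations. With a fourth station, one node can be removed while the other three stations still determine the rest locally. This forces the rotation to respect the neighbourhood of the removed node. Let $U_v$ be the span of $e_v$ and of the $e_w$ with $vw\in E$.

**Proposition 4.** *Let $G$ be a connected graph, $(G,S)$ regular, and $A\in\mathcal S(G)$ generic. Suppose that $A'\in\mathcal S(G)$ and $\Phi_S(A')=\Phi_S(A)$.*

*(a) There is an orthogonal matrix $Q$ with $A'=QAQ^\top$ and $Qe_s=e_s$ for all $s\in S$.*

*(b) Let $v$ be a node with $Qe_v=\pm e_v$. If $G-v$ is connected and $(G-v,S\setminus\{v\})$ is regular, then $QU_v=U_v$.*

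*Proof.* See Appendix B.3. ∎

Intersecting the neighbourhoods of two adjacent nodes then carries the identification from one triangle to the next, until it has spread over the whole mesh.

### 3.3. Sharpness

**Theorem 2.** *(a) On a triangulated sphere, suppose that there are at most two stations, or three stations at nodes that are not pairwise adjacent. Then, for almost every $K$, a continuum of matrices in $\mathcal K$ give the same law.*

*(b) Suppose that a cycle $s_1s_2s_3$ encloses exactly three further nodes $w_1,w_2,w_3$, which are adjacent to one another, with $w_i$ adjacent to $s_j$ for $j\ne i$. If no station lies strictly inside the cycle, then global identifiability fails on a non-empty open subset of $\mathcal K$.*

*(c) If $\alpha_s=0$ and $m(m+1)/2<n+|E|$, then, for almost every $K$, a continuum of matrices in $\mathcal K$ give the same law.*

*Proof.* See Appendix B.5. ∎

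In each case $\omega$ is held fixed, so the alternatives are different spatial covariances and not reparameterisations.

Part (b) applies to the octahedron, which is 4-connected, with three stations in one triangle. The fourth station in Theorem 1(b) is therefore needed. A mesh can also contain arbitrarily many disjoint patches of this kind, so no fixed number of stations suffices if the connectivity condition is dropped. Part (a) shows that three stations have to be close together: moving them to non-adjacent nodes destroys finite identifiability.

## 4. Estimation and examples

### 4.1. Estimation from a long record

Given observations at times $1,\dots,T$, let $\widehat\Gamma(t)=T^{-1}\sum_{j=1}^{T-t}\mathbf y(j+t)\mathbf y(j)^\top$, where an empty sum is zero. Define

$$
\|\Gamma\|^2=\sum_{t\ge0}2^{-t}\|\Gamma(t)\|_F^2 ,
$$

and let $\widehat\theta$ minimise $\|\widehat\Gamma-\Gamma_\theta\|$ over a compact set $\Theta$ of parameters.

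**Corollary 1.** *Under the conditions of Theorem 1(b), for almost every $K_0$ and every compact $\Theta$ that contains the true value $\theta_0=(K_0,\omega_0,\sigma_{e,0}^2)$,*

$$
\mathrm E|\widehat\theta-\theta_0|^2=O(T^{-1}).
$$

*The same rate holds for the estimated covariance between any two sites at any given lag, and for the estimated kriging weights at any site from a fixed finite set of observations.*

*Proof.* See Appendix B.6. ∎

### 4.2. Examples

The octahedron illustrates Proposition 3. Label it as in Theorem 2(b), with indices modulo three. Give the edges $s_is_j$ length 7, the edges $w_iw_j$ and $w_is_{i-1}$ length 3, and the edges $w_is_{i+1}$ length 5. The shortest path from $w_i$ to $s_i$ passes through $w_{i+1}$, and all other shortest paths to $s_1,s_2,s_3$ are single edges. Together they cover the twelve edges. Three stations therefore identify the 18 parameters up to finitely many alternatives, and four identify them uniquely, outside a null set.

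The global temperature analysis of Lindgren et al. (2024) used a spherical mesh with 1251 nodes. A fully non-stationary operator on that mesh has 4998 parameters. Their separable models, DEMF(1,0,2) and DEMF(2,0,2), would need at least 100 stations to identify it. For the diffusion models DEMF(1,2,1) and DEMF(2,2,0), three stations in any one triangle leave finitely many possibilities. If the mesh is 4-connected, one more station in a neighbouring triangle leaves only one.

## 5. Discussion

We have shown that the discretised diffusion-based models allow a fully non-stationary and anisotropic covariance to be identified from four stations. The result holds for every $\alpha_s>0$ and fails for $\alpha_s=0$. It gives a reason for choosing these non-separable models that cannot be seen by comparing stationary fits. With them, smoothing of the coefficients is needed to reduce variance, but not to make the estimation problem well defined.

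There are three limitations. First, the theorems exclude a null set of parameters, and a particular model, such as a stationary one, may belong to it. Second, we give no bound on the constant in Corollary 1. Distant nodes contribute weakly to a station record, and we expect the constant to grow very rapidly with the size of the mesh. We therefore do not propose four stations as a practical design. Third, the data are assumed to follow the discretised model on a fixed mesh, and we make no claim about the limit of continuous space.

Propositions 2 and 4 hold for arbitrary graphs, and may be useful for tetrahedral meshes and for surfaces of higher genus. We do not know whether four widely separated stations suffice on a well-shaped mesh.

## Appendix A. Schnyder woods

The following result is due to Schnyder (1989) for triangulations, and to Felsner (2001) for 3-connected graphs. See also Felsner (2004, Chapter 2) and Bonichon et al. (2007).

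**Theorem 3 (Schnyder, Felsner).** *Let $G$ be a 3-connected plane graph with $f$ bounded faces, and let $s_1,s_2,s_3$ be distinct nodes of the outer face. There are spanning trees $T_1,T_2,T_3$, with $T_c$ directed towards $s_c$, and a map $r:V\to\mathbb Z^3$ with $r_1+r_2+r_3=f$ and $r_c(s_{c'})=f\,1_{\{c=c'\}}$, such that every edge is of one of two types.*

*(i) It belongs to exactly one tree $T_c$, where it is directed from $v$ to $w$. The vector $r(w)-r(v)$ is positive in coordinate $c$ and negative in the other two.*

*(ii) It belongs to exactly two trees, and is directed from $v$ to $w$ in $T_c$ and from $w$ to $v$ in $T_{c'}$. The vector $r(w)-r(v)$ is positive in coordinate $c$, negative in coordinate $c'$, and zero in the third.*

The three tree paths from $v$ divide the bounded faces into three regions, and $r_c(v)$ counts the faces in the region opposite $s_c$. The sign patterns express the nesting of these regions. The inequalities in (i) are strict because the two faces beside the edge both lie in region $c$ of $w$, but lie one in each of the other two regions of $v$.

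## Appendix B. Collected proofs

### B.1. Proof of Proposition 1

Let $\rho(\lambda)=\lambda^{\alpha_s/2}$, which is strictly increasing. We use $K_\nu(r)\sim(\pi/2r)^{1/2}e^{-r}$ and $\{r^\nu K_\nu(r)\}'=-r^\nu K_{\nu-1}(r)$. As $t\to\infty$, these give

$$
F_t(\lambda)\sim c(\lambda)\,t^{\alpha_t-1}e^{-\rho(\lambda)t},\qquad
\partial_\lambda F_t(\lambda)\sim-\rho'(\lambda)\,t\,F_t(\lambda),
$$

with $c(\lambda)>0$. For any finite set of distinct $\lambda>0$, the sequences $(F_t(\lambda))_{t\ge1}$ and $(\partial_\lambda F_t(\lambda))_{t\ge1}$ all have different orders of decay. They are therefore linearly independent.

For an eigenvalue $\lambda$ of $A$ with spectral projection $\Pi_\lambda$, put $M_\lambda=Z\Pi_\lambda Z^\top$. Then

$$
\Gamma_\theta(t)=\sum_\lambda\omega M_\lambda F_t(\lambda)\quad(t\ge1),\qquad
ZA^kZ^\top=\sum_\lambda M_\lambda\lambda^k .
$$

By the linear independence, the law determines the matrix measure with mass $\omega M_\lambda$ at $\lambda$. Its total mass $\omega ZZ^\top$ determines $\omega$, its moments then determine $ZA^kZ^\top$, and lag zero determines $\sigma_e^2$. Conversely, a finitely supported measure is determined by its moments.

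If the eigenvalues are simple, then $\lambda$ and $M_\lambda$ are locally smooth functions of $A$. Write $\delta$ for the directional derivative. If $\delta\Gamma_\theta(t)=0$ for $t\ge1$, linear independence gives $\delta(\omega M_\lambda)=0$ and $M_\lambda\,\delta\lambda=0$ for each $\lambda$. Summing the first identity over $\lambda$ gives $\delta\omega=0$, and hence $\delta M_\lambda=0$. It follows that $\delta(ZA^kZ^\top)=0$, and lag zero gives $\delta\sigma_e^2=0$. ∎

### B.2. Proof of Proposition 2

Let $\ell$ be positive integer edge lengths, with shortest path distance $d$. Take $a\in\mathbb R^V$ with distinct entries and $b\in\mathbb R^E$ with non-zero entries. Let $A_\varepsilon\in\mathcal S(G)$ have diagonal $a$, and entry $b_e\varepsilon^{\ell(e)}$ on each edge $e$.

For small $\varepsilon$, the eigenvalues $\lambda_v=a_v+O(\varepsilon)$ are simple and analytic in $(\varepsilon,a,b)$. Normalise the corresponding eigenvectors by $\varphi_v(v)=1$. For $w\ne v$,

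$$
\varphi_v(w)=(\lambda_v-a_w)^{-1}\sum_{j:\,wj\in E}(A_\varepsilon)_{wj}\,\varphi_v(j).
$$

Iteration gives a convergent sum over the walks from $w$ that stop on first reaching $v$. A walk of length $l$ contributes a term with the factor $\varepsilon^l$. If there is a unique shortest path $P$ between $v$ and $w$, all other walks are strictly longer. In that case

$$
\varphi_v(w)=\varepsilon^{d(v,w)}\Big\{\prod_{e\in P}b_e\prod_{j\in P,\ j\ne v}(a_v-a_j)^{-1}+O(\varepsilon)\Big\},
\tag{2}
$$

where the expression in braces is analytic in $(\varepsilon,a,b)$. With empty products, this also holds for $w=v$. Moreover, $\|\varphi_v\|^2=1+O(\varepsilon)$.

Now use the lengths in the proposition. Let $P_s(v)$ be the shortest path from $v$ to $s\in S$, and put

$$
\mu_{vs}=\varepsilon^{-2d(v,s)}\varphi_v(s)^2/\|\varphi_v\|^2 .
$$

By (2), the map $(a,b)\mapsto(\lambda,\mu)$ is analytic also at $\varepsilon=0$, where it equals

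$$
\lambda_v=a_v,\qquad \mu_{vs}=\prod_{e\in P_s(v)}b_e^2\prod_{j\in P_s(v),\ j\ne v}(a_v-a_j)^{-2}\ne0 .
$$

A null direction of its derivative at $\varepsilon=0$ satisfies $\delta a=0$ and

$$
\sum_{e\in P_s(v)}\delta b_e/b_e=0\qquad\text{for all }v\in V,\ s\in S .
$$

Every edge $e$ lies on one of the paths. By uniqueness of the paths, we can write $e=vw$ so that, for some $s$, the path $P_s(v)$ consists of $e$ followed by $P_s(w)$. Subtracting the two equations gives $\delta b_e=0$. The derivative is thus injective at $\varepsilon=0$, and by continuity also for small $\varepsilon\ne0$.

Fix such an $\varepsilon$. Then $(a,b)\mapsto A_\varepsilon$ is a linear isomorphism onto $\mathcal S(G)$. For any polynomial $p$,

$$
p(A_\varepsilon)_{ss}=\sum_v\varepsilon^{2d(v,s)}\mu_{vs}\,p(\lambda_v).
$$

In a null direction of $\mathrm D\Phi_S$, the right-hand side has zero derivative for every $p$. The values of $p$ and $p'$ at the distinct points $\lambda_v$ can be prescribed freely, so $\delta\mu_{vs}=0$ and $\mu_{vs}\,\delta\lambda_v=0$. Hence $\delta\mu=0$ and $\delta\lambda=0$, and the direction is zero. ∎

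The expansion (2) has one more consequence that we need.

**Lemma 1.** *If $G$ is connected and $A\in\mathcal S(G)$ is generic, then $A$ has simple eigenvalues, and the vectors $A^ke_s$, $k\geq0$, span $\mathbb R^V$ for each node $s$.*

*Proof.* Take the edge lengths to be distinct powers of two, so that all shortest paths are unique. By (2), for small $\varepsilon\ne0$ the matrix $A_\varepsilon$ has simple eigenvalues and no eigenvector vanishes at $s$. Thus $\det(e_s,Ae_s,\dots,A^{n-1}e_s)$ is a non-zero polynomial on $\mathcal S(G)$ with integer coefficients, and it does not vanish at a generic $A$. A symmetric matrix with a cyclic vector has simple eigenvalues. ∎

### B.3. Proof of Proposition 4

We regard $\Phi_S$ as a map on all symmetric matrices. The first lemma is the argument of Connelly (2005), adapted to this map.

**Lemma 2.** *Let $(G,S)$ be regular and $A\in\mathcal S(G)$ generic. Suppose that $A'\in\mathcal S(G)$ and $\Phi_S(A')=\Phi_S(A)$. Then $A'$ is generic, and there are only finitely many such $A'$. For every $\Delta'\in\mathcal S(G)$ there is a $\Delta\in\mathcal S(G)$ with*

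$$
\mathrm D\Phi_S(A)\Delta=\mathrm D\Phi_S(A')\Delta' .
$$

*Proof.* Let $p=n+|E|$. Let $f:\mathcal S(G)\to\mathbb R^N$ consist of the first $N$ scalar components of $\Phi_S$, with $N$ large enough for $\mathrm Df(A)$ to be injective. Some $p$ components of $f$ have a non-zero Jacobian determinant, and so are algebraically independent polynomials. Their values at the generic point $A$ are algebraically independent numbers.

Hence the field generated by $x=f(A)=f(A')$ has transcendence degree $p$ over $\mathbb Q$. This field is contained in the field generated by the $p$ free entries of $A'$, so $A'$ is generic and $\mathrm Df(A')$ is injective. Every point of the real algebraic set $\{A'\in\mathcal S(G):\Phi_S(A')=\Phi_S(A)\}$ is therefore isolated, and the set is finite.

Choose $p$ coordinates of $x$ as a transcendence basis. The minimal polynomials of the other coordinates, cleared of denominators, give $N-p$ polynomials $g_j$ over $\mathbb Q$ with $g_j(x)=0$. Their gradients at $x$ are linearly independent, since minimal polynomials have simple roots. Because $A$ is generic, $g_j\circ f$ vanishes identically.

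The images of $\mathrm Df(A)$ and $\mathrm Df(A')$ thus both lie in the $p$-dimensional space annihilated by these gradients, and they coincide. The resulting $\Delta$ is unique by injectivity. It therefore does not change when $N$ is increased, which proves the identity for all components. ∎

The second lemma shows that a station at $v$ can locally determine arbitrary couplings between $v$ and the other nodes, including those outside the mesh pattern.

**Lemma 3.** *Let $A\in\mathcal S(G)$ be generic, let $v\notin S_0$, and suppose that $G-v$ is connected and $(G-v,S_0)$ is regular. Let $\Delta$ be a symmetric matrix whose restriction to $V\setminus\{v\}$ belongs to $\mathcal S(G-v)$. If $\mathrm D\Phi_{S_0\cup\{v\}}(A)\Delta=0$, then $\Delta=0$.*

*Proof.* Partition $A$ and $\Delta$ with $v$ first,

$$
A=\begin{pmatrix}a&b^\top\\ b&A_0\end{pmatrix},\qquad
\Delta=\begin{pmatrix}\delta a&\delta b^\top\\ \delta b&\Delta_0\end{pmatrix}.
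$$

For large $z$, put $W=(zI-A)^{-1}$ and $W^0=(zI-A_0)^{-1}$. Block inversion gives

$$
W^0_{S_0S_0}=W_{S_0S_0}-\frac{W_{S_0v}W_{vS_0}}{W_{vv}},\qquad
(W^0b)_{S_0}=\frac{W_{S_0v}}{W_{vv}},\qquad
a+b^\top W^0b=z-\frac1{W_{vv}} .
$$

The components of $\Phi_{S_0\cup\{v\}}$ are the Laurent coefficients of the entries of $W$ on the right-hand sides. All three expressions therefore have zero derivative in the direction $\Delta$.

The first gives $\mathrm D\Phi_{S_0}(A_0)\Delta_0=0$. The matrix $A_0$ is generic in $\mathcal S(G-v)$, so $\Delta_0=0$. The second now gives $(W^0\delta b)_{S_0}=0$ for all large $z$. Hence $\delta b$ is orthogonal to every $A_0^ke_s$ with $s\in S_0$, and $\delta b=0$ by Lemma 1. The third then gives $\delta a=0$. ∎

We can now prove the proposition. For part (a), equality of $\Phi_S$ says that the families $(A^ke_s)$ and $(A'^ke_s)$, indexed by $k\ge0$ and $s\in S$, have the same inner products. The first family spans $\mathbb R^V$, by Lemma 1. There is therefore an orthogonal $Q$ with $QA^ke_s=A'^ke_s$ for all $k$ and $s$. This gives $Qe_s=e_s$ and $QA=A'Q$.

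For part (b), we may assume that $Qe_v=e_v$. Otherwise $v\notin S$, and we replace $(A',Q)$ by $(DA'D,DQ)$, where $D$ changes the sign of coordinate $v$. This preserves both $\mathcal S(G)$ and $U_v$.

Put $S_1=S\cup\{v\}$. For every symmetric $M$ we have $\Phi_{S_1}(M)=\Phi_{S_1}(Q^\top MQ)$. In particular, $\Phi_{S_1}(A')=\Phi_{S_1}(A)$.

Let $w$ be a neighbour of $v$, and put $\Delta'=e_ve_w^\top+e_we_v^\top\in\mathcal S(G)$ and $g=Q^\top e_w$. Then

$$
\mathrm D\Phi_{S_1}(A')\Delta'=\mathrm D\Phi_{S_1}(A)(Q^\top\Delta'Q)=\mathrm D\Phi_{S_1}(A)(e_vg^\top+ge_v^\top).
$$

Since $(G,S_1)$ is regular, Lemma 2 shows that the left-hand side equals $\mathrm D\Phi_{S_1}(A)\Delta$ for some $\Delta\in\mathcal S(G)$. The matrix $e_vg^\top+ge_v^\top-\Delta$ satisfies the conditions of Lemma 3 with $S_0=S\setminus\{v\}$, and so is zero.

Hence $e_vg^\top+ge_v^\top\in\mathcal S(G)$, which means that $g\in U_v$. We have shown that $Q^\top U_v\subset U_v$, and equality follows from the dimensions. ∎

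### B.4. Proof of Theorem 1

The map $K\mapsto A$ is a linear automorphism of $\mathcal S(G)$, so $A$ is generic for almost every $K$. Fix such a $K$, and let $S$ be the covered set of nodes. By Proposition 1, any parameter with the same law has the same $\omega$ and $\sigma_e^2$, and its matrix $A'$ satisfies $\Phi_S(A')=\Phi_S(A)$.

*Part (a).* The pair $(G,S)$ is regular by Proposition 3, and Lemma 2 leaves finitely many $A'$. The eigenvalues of $A$ are simple by Lemma 1. The second statement of Proposition 1 and regularity then give injectivity of the derivative.

*Part (b).* Let the two triangles be $s_1s_2s_3$ and $s_1s_2s_4$, so that $S=\{s_1,s_2,s_3,s_4\}$. The pair $(G,S)$ is regular by Proposition 3.

For every node $v$, the graph $G-v$ is 3-connected, and three nodes of $S\setminus\{v\}$ lie on one of its faces:

- If $v\notin\{s_1,s_2\}$, at least one of the two triangles remains a face.
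- If $v\in\{s_1,s_2\}$, the other three nodes of $S$ are neighbours of $v$. They all lie on the face created by deleting $v$.

By Proposition 3, $(G-v,S\setminus\{v\})$ is thus regular for every $v$.

Let $Q$ be given by Proposition 4(a), and let $V_0=\{v:Qe_v=\pm e_v\}$, which contains $S$. By Proposition 4(b), $QU_v=U_v$ for all $v\in V_0$.

Suppose that a mesh triangle $vwi$ has all its nodes in $V_0$, and let $vwj$ be a neighbouring triangle. The nodes $v$ and $w$ have no third common neighbour. If they had, one of the three resulting cycles through $vw$ would separate the other two common neighbours, contrary to 4-connectivity. Hence

$$
U_v\cap U_w=\operatorname{span}(e_v,e_w,e_i,e_j).
$$

The orthogonal matrix $Q$ preserves this space and maps each of the first three vectors to itself up to sign. It follows that $Qe_j=\pm e_j$, that is, $j\in V_0$.

All triangles can be reached from $s_1s_2s_3$ in this way, so $V_0=V$. Thus $Q$ is diagonal with entries $\pm1$. Both $A$ and $A'=QAQ^\top$ are negative on every edge, and $G$ is connected, so all the signs are equal. Therefore $A'=A$. ∎

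### B.5. Proof of Theorem 2

We use the following standard fact. An analytic map on a connected open set has locally constant rank outside a null set. If its derivative is nowhere injective there, the level set through almost every point contains a curve.

*Part (a).* The matrices $ZA^kZ^\top$ with $k<2n$ determine the measure in Appendix B.1, since two such measures have at most $2n$ atoms in total. They therefore determine the law when $\omega$ and $\sigma_e^2$ are fixed. It suffices to find, at each $A$ with simple eigenvalues, a non-zero direction in $\mathcal S(G)$ in which they all have zero derivative.

Let $X$ be skew-symmetric with $XZ^\top=0$, and put $\Delta=XA-AX$, which is symmetric. The derivative of $ZA^kZ^\top$ in the direction $\Delta$ is

$$
Z(XA^k-A^kX)Z^\top=0 .
$$

If $\Delta=0$, then $X$ commutes with $A$. It is then diagonal in the eigenbasis as well as skew-symmetric, so $X=0$.

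The admissible $X$ form a space of dimension at least $\binom{n-m}2$. The requirement $\Delta\in\mathcal S(G)$ imposes one linear condition for each non-adjacent pair of nodes, and there are

$$
\binom n2-(3n-6)=\binom{n-3}2
$$

such pairs. For $m\le2$ there are more unknowns than conditions. For three stations at nodes, with $s$ and $s'$ non-adjacent, the condition $\Delta_{ss'}=0$ holds automatically, because $Xe_s=Xe_{s'}=0$. Again there are more unknowns than conditions. In both cases there is a non-zero solution.

*Part (b).* Let $\beta=(A_{w_is_j})_{i,j}$, which has zero diagonal, and let $N=(A_{w_iw_j})_{i,j}$. An orthogonal transformation $Q_0$ of the three inner coordinates replaces $(\beta,N)$ by $(Q_0\beta,Q_0NQ_0^\top)$. It leaves the other entries of $A$, and the law of the record, unchanged.

Let $P$ be a cyclic permutation matrix of order three, and take

$$
\beta=-(P+2P^2),\qquad \beta'=\beta^\top,\qquad N=\kappa I-\mathbf 1\mathbf 1^\top .
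$$

The matrix $\beta$ is invertible and circulant, so $\beta'^\top\beta'=\beta^\top\beta$. Thus $Q_0=\beta'\beta^{-1}$ is orthogonal and circulant, and it commutes with $N$. Give all other edges the entry $-1$, and take $\kappa$ and the other diagonal entries large. This produces two distinct matrices in $\mathcal K$ with the same law.

To see that the ambiguity persists, consider the map $\beta'\mapsto\beta'^\top\beta'$ on matrices with zero diagonal. Write $p_i=\beta'_{i,i+1}$ and $q_i=\beta'_{i,i-1}$. The six components of the map are $p_iq_i$ and $p_{i-1}^2+q_{i+1}^2$. At our point, $p_i=p$ and $q_i=q$ for all $i$, with $p^2\ne q^2$.

In a null direction of the derivative, $\xi_i=\delta p_i/p$ equals $-\delta q_i/q$, and $p^2\xi_{i-1}=q^2\xi_{i+1}$ for all $i$. Going round the cycle gives $\xi=0$, so the map is a local diffeomorphism. Every nearby $\beta$ therefore has a partner near $\beta'$ with the same Gram matrix. The orthogonal matrix $Q_0=\beta'\beta^{-1}$ varies continuously, so the transformed matrix stays in the open set $\mathcal K$ and remains different from the original one.

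*Part (c).* When $\alpha_s=0$, the law depends on $K$ only through $ZA^{-\alpha}Z^\top$. This is an analytic map from the convex open set $\mathcal K$, of dimension $n+|E|$, to a space of dimension $m(m+1)/2$. Under the stated inequality its derivative is nowhere injective. ∎

### B.6. Proof of Corollary 1

Take $K_0$ such that both parts of Theorem 1 apply. Finitely many lags already give an injective derivative at $\theta_0$. Hence

$$
\|\Gamma_\theta-\Gamma_{\theta_0}\|\ge c\,|\theta-\theta_0|
$$

near $\theta_0$, for some $c>0$. By continuity, compactness and global identifiability, this holds on all of $\Theta$ after decreasing $c$.

The true covariances decay exponentially in the lag. By the formula for Gaussian fourth moments, the entries of $\widehat\Gamma(t)$ have variance $O(T^{-1})$, uniformly in $t$. Their bias is at most $t\|\Gamma_{\theta_0}(t)\|_F/T$. Thus $\mathrm E\|\widehat\Gamma-\Gamma_{\theta_0}\|^2=O(T^{-1})$. The definition of $\widehat\theta$ now gives

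$$
c\,|\widehat\theta-\theta_0|\le\|\Gamma_{\widehat\theta}-\Gamma_{\theta_0}\|\le2\|\widehat\Gamma-\Gamma_{\theta_0}\| ,
$$

which proves the first claim. The covariances and kriging weights are smooth functions of $\theta$ near $\theta_0$ and are bounded on $\Theta$, so they converge at the same rate. ∎
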